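# The Sampling Believer

Claude

*Autonomous unpublished manuscript*

### The Memory Cost of Learning Recurrent Agents without Backpropagation through Time

## Abstract

An agent in a partially observable Markov decision process (POMDP) must compress its history into a memory, which is usually trained by backpropagation through time (BPTT). When states are visible during training, one can avoid BPTT by learning beliefs instead. However, a belief over $n$-bit states can require exponentially many bits. We show that accurate beliefs are unnecessary. Our memory consists of samples from state predictors that are fitted one after another by supervised learning. In every POMDP, $O(mT/\epsilon^2)$ stored states allow a policy with no memory of its own to imitate any $m$-bit recurrent agent for $T$ steps, up to $\epsilon$ and the error of the predictors.

For prediction tasks, we determine the cost of giving up BPTT up to a constant factor. With $d$-bit observations and a training window of $k$ steps, matching all $m$-bit agents takes
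$$\Theta\big(\min\{dT,\ \sqrt{mndT},\ mnT/k\}\big)$$
bits of memory. Without access to the states it takes $\Theta(dT)$, the size of the whole history.

## 1 Introduction

Acting well in a POMDP requires remembering the past. The classical memory is the *belief*, the conditional law of the state given the history. Deep reinforcement learning usually replaces it by the hidden state of a recurrent network. BPTT then tells the early steps of the network which information the later steps will need.

Avalos et al. (2024) proposed an alternative, the *Wasserstein Belief Updater* (WBU). It uses states observed during training to learn a model, and fits a belief update to that model one step at a time. No gradient passes through time or from the policy into the memory. The authors argue that BPTT is unnecessary because early beliefs are the easiest to infer.

Their value bounds require the learned belief to be accurate, and no small memory can achieve this in general. Suppose that the agent observes a uniform string $X\in\{0,1\}^D$, and that the state is $(e,X[e])$ for a hidden uniform position $e$. The state has $1+\log_2D$ bits, but representing the belief with expected total variation error below $1/8$ takes more than $D/8$ bits (Appendix C.1). If the later dynamics only use one fixed position, BPTT can learn to keep a single bit. A learner that never looks ahead cannot know which one.

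We therefore ask: *can a memory trained forward in time compete with every small recurrent agent, even when the belief cannot be stored, and how large must it be?* Our answers are as follows.

- **It can, in every POMDP** (Theorem 3.1). With $K$ stored samples, the imitation error is $O(\sqrt{mT/K})$ plus a supervised loss. The bound does not depend on the state and observation spaces, and it needs neither mixing nor observability.
- **The necessary memory is determined up to a constant factor** (Theorem 4.2). The characterization covers truncated training windows, and it quantifies the benefit of observing states during training.
- **Two variants use polynomially more samples.** One gives a single memory for a whole class of policies (Theorem 5.1). The other learns from finitely many trajectories, without assuming that any posterior is learnable (Theorem 5.2).

These results concern memory and data. We make no claim about running time or the convergence of gradient descent.

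**Other related work.** Approximate information states (Subramanian et al., 2022) turn representation errors into value bounds, but do not ensure that a small representation exists. Existence results rely on mixing, filter stability or observability (Boyen & Koller, 1998; Kara & Yüksel, 2022; Golowich et al., 2022). Lee et al. (2023) and Cai et al. (2024) use states during training to obtain sample bounds polynomial in the number of states. The particle guarantees of Lim et al. (2023) depend on importance-weight bounds that can grow exponentially with the horizon.

The closest algorithm is Neural Bayesian Filtering (Solinas et al., 2025). It trains a generator on its own particle sets, with realized states as targets and stopped gradients. Its consistency theorem assumes that the embedding reproduces every true belief. The closest analysis is by Poupart et al. (2001), who show that logarithmically many samples select a good $\alpha$-vector at one stage. Their multi-stage theorem requires the best vector to be separated from the others at every stage. Forward training goes back to Ross & Bagnell (2010), and Sun et al. (2016) applied it to filters. Kumar & Isola (2026) avoid BPTT through a teacher that reads the past context and is trained to predict the future.

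Our proofs borrow five ideas:

- the chain-rule argument behind the pinning lemma (Montanari, 2008; Raghavendra & Tan, 2012);
- binary merging of summaries (Bentley & Saxe, 1980);
- total variance bounds for value functions (Azar et al., 2013);
- the lower bound for the index problem (Kremer et al., 1999);
- boosting against a class of tests (Trevisan et al., 2009; Hébert-Johnson et al., 2018; Zhao et al., 2021).

## 2 Background

### 2.1 Distributions and Divergences

All spaces are standard Borel. We write $d_{TV}$ for total variation, $D_{\rm KL}$ for relative entropy and $I$ for mutual information, the last two in nats. The *Hellinger distance* is $\mathsf H(P,Q)=\|\sqrt p-\sqrt q\|_2$, where $p,q$ are densities for a common measure. It is a metric, it contracts under Markov kernels, and $\mathsf H^2\le D_{\rm KL}$. For $|F|\le1$,
$$|\mathbb E_PF-\mathbb E_QF|\le \mathsf H(P,Q)\,\big(2\|F\|_{L^2(Q)}+\mathsf H(P,Q)\big).\tag{1}$$
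This follows from Cauchy–Schwarz and the identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$.

### 2.2 Environments and Agents

**POMDPs** have states $\mathcal S$, actions $\mathcal A$, observations $\Omega$, an initial law, and a kernel that draws $(s_{t+1},o_{t+1})$ given $(s_t,a_t)$. The return is $J=\mathbb E\sum_t\gamma^t\mathcal R(s_t,a_t)$, with $\mathcal R\in[0,1]$ and $\gamma<1$. The *belief update* $\tau(b,a,o)$ is a fixed version of the law of $s_{t+1}$ given $o_{t+1}=o$, when $s_t\sim b$ and $a_t=a$.

**Recurrent agents.** An *$m$-bit agent* $\theta$ has a memory $w_t\in\mathcal W=\{0,1\}^m$ with a fixed initial value $w_0$. It evolves by
$$a_t\sim\pi_t(\cdot\mid w_t),\qquad w_{t+1}\sim g_{t+1}(\cdot\mid w_t,a_t,o_{t+1}).$$
The kernels $\pi_t$ and the *cells* $g_t$ are arbitrary. This covers every recurrent network with an $m$-bit hidden state, however it was trained. The *critic* $V_t^\theta(s,w)$ is the expected return of $\theta$ when started from $(s,w)$ at time $t$.

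**Reactive policies.** Given a memory process $z_t$, a policy is *reactive* if the law of its action depends only on $t$ and $z_t$.

## 3 Learning to Remember

We work in the training regime of WBU.

**Assumption 1 (Logged states).** *Training trajectories include the states. The deployed agent sees only its actions and observations.*

### 3.1 The Sample Stack

Fix integers $K,L\ge1$. Cut time into consecutive intervals of $L$ steps, called *leaves* or blocks of level $0$. The $(2r-1)$-th and $2r$-th blocks of level $\ell-1$ are the two *halves* $B^-,B^+$ of a block $B$ of level $\ell$. For $B=[i,j]$, let $x_B=(s_i,s_j)$ be the pair of its endpoint states.

The memory consists of a stack of block summaries and a buffer. The buffer holds the actions and observations of the current leaf. A *seed* is a fresh uniform variable in $[0,1]$.

> **Update rule.** When a leaf $B$ ends, push the buffer and a seed as its summary $y_B$, and empty the buffer. Then, while the top two summaries belong to the halves of a block $B$ of some level $\ell$:
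>
> 1. Let $u_B$ be the whole stack. Draw $K_\ell=\lfloor K2^{-\ell/2}\rfloor$ independent pairs of states from a *predictor* $q_B(\cdot\mid u_B)$.
> 2. Replace the two summaries by $y_B$, which consists of these pairs and a seed.

Between time steps, the stack has at most one summary per level. The memory therefore holds at most $5K$ states, fewer than $2L$ action–observation pairs, and logarithmically many seeds.

Let $c_B$ be the stack at the start of $B$, after all merges at that time. It stays in place until $y_B$ is pushed, so $u_B=(c_B,y_{B^-},y_{B^+})$.

### 3.2 Loss and Guarantee

The predictor $q_B$ is trained to predict the logged pair $x_B$ from $u_B$, with all earlier predictors frozen. Its loss is
$$\eta_B=\mathbb E\,\mathsf H^2\big(\mathbb P(x_B\in\cdot\mid u_B),\ q_B(\cdot\mid u_B)\big).$$
This is at most the excess log-loss of that supervised problem. The target conditions only on the predictor's own input, so $\eta_B$ can vanish even when most of the belief has been forgotten.

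A *forward rule* is any rule that chooses $q_B$ from the law of the interaction up to the formation of $u_B$. The *exact* rule chooses the conditional law of $x_B$ given $u_B$, and has $\eta_B=0$.

**Theorem 3.1 (Imitation quality).** *Fix a POMDP, $K$, $L$ and a forward rule. For every $m$-bit agent $\theta$, there is a reactive policy $\bar\pi$ on the sample stack with the following property. When the predictors are chosen by the rule under $\bar\pi$, for every $t$,*
$$d_{TV}\big(\mathrm{Law}^{\bar\pi}(s_t,a_t),\mathrm{Law}^{\theta}(s_t,a_t)\big)\le14\sqrt{\frac{mt}{KL}}+6\sum_{\ell\ge1}\Big(\sum_{B\subseteq[0,t]\text{ of level }\ell}\eta_B\Big)^{1/2}.$$
*In particular, if $\eta_B\le\eta$ for all $B$, then for every reward function,*
$$|J(\bar\pi)-J(\theta)|\le\frac{15\big(\sqrt{m/K}+\sqrt\eta\big)}{\sqrt L\,(1-\gamma)^{3/2}}.$$

The update and the loss refer neither to $\theta$ nor to the reward. If some $m$-bit agent is near-optimal, then for $K\gg m/(1-\gamma)^3$ and small loss, so is some reactive policy with its forward-trained memory. The theorem asserts that this policy exists. Finding it remains a policy search problem.

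The samples do not approximate the belief. Their role is to carry enough information to simulate any $m$-bit message about the state (Appendix A). Adding up the errors of these simulations step by step would require $K$ of order $t^2$. Storing both endpoints of each block lets us charge its error to an increment of a value martingale, which reduces the requirement to order $t$ (Appendix B).

## 4 The Price of Stopping Gradients

We now remove policy search from the problem, in order to compare all training methods. A *prediction task* is a POMDP with a single action, states in $\{0,1\}^n$ and observations in $\{0,1\}^d$. At time $T$, a *readout* maps the agent's memory to an answer. The payoff is a $[0,1]$-valued function of the answer and $s_T$.

**Definition 4.1 (Trainer).** A *window-$k$ trainer with $M$ bits* is a possibly randomized map from tasks to $M$-bit agents with initial memory $0$. For each $t\le T-k$, the cell $g_t$ may depend on the task only through the law of $(s_{0:t+k-1},o_{1:t+k-1})$. The remaining cells and the readout may depend on the whole task.

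The trainer is *$m$-competitive* if, on every task, its expected payoff is at least that of every $m$-bit agent minus $1/10$.

Trainers know $m,n,d,T,k$, and have unlimited data and computation. The case $k=1$ is forward training, and larger $k$ models truncated BPTT.

**Theorem 4.2 (Memory cost).** *Let $m\ge2$, $d\ge1$, $1\le k\le T/4$ and $n\ge4\log_2(2mT)$. The least $M$ for which an $m$-competitive window-$k$ trainer exists is*
$$\Theta\big(\min\{dT,\ \sqrt{mndT},\ mnT/k\}\big),$$
*with absolute constants. If the cells $g_t$ with $t\le T-k$ may depend only on the law of the observations, the least $M$ is $\Theta(dT)$.*

The proof is in Appendix C. When $mn/T\le d\le mnT$, forward training needs $\Theta(\sqrt{mn\cdot dT})$ bits. This is the geometric mean of $mn$ and the size of the history. A longer window improves the worst case by more than a constant only once $k$ exceeds the order $\sqrt{mnT/d}$.

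*Remark.* Definition 4.1 restricts the flow of information backward in time. Shared weights and jointly optimized one-step losses can pass information backward without unrolling, as Kumar & Isola (2026) observe for the latter. The lower bound does not cover methods that exploit this.

## 5 Learning for Many Policies and from Finite Data

The two variants below store one list $z$ of states. For a function $f$ on $\mathcal S\times\mathcal W$, define
$$\hat w_f(z)=\arg\max_w\sum_{s\in z}f(s,w),$$
with ties broken by a fixed order. The initial list $z_0$ is empty, and $\hat w_f(z_0)=w_0$.

**One memory for a policy class.** In Theorem 3.1, the predictors depend on the policy that collects the data. This dependence can be removed when the model is available as a teacher, as it is in WBU.

Let $\Pi$ be a finite class of reactive policies on lists, and let $b_t(z)$ be a distribution over states decoded from $z$. To update the memory, draw $\kappa$ uniformly from $\{K,\dots,2K-1\}$. Then let $z_{t+1}$ consist of $\kappa$ independent samples from $\tau(b_t(z_t),a_t,o_{t+1})$.

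This defines a *fully observable* latent MDP with states $(t,z_t)$ and return $\bar J$. In one step, it draws $\bar s_t\sim b_t(z_t)$, pays $\mathcal R(\bar s_t,a_t)$, draws $(s',o_{t+1})$ from the model, and updates the memory.

The decoders are defined forward in time. The decoder $b_0$ is the initial law. The decoder $b_{t+1}$ is the conditional law of $s'$ given $z_{t+1}$ in the latent MDP, when the policy is drawn uniformly from $\Pi$.

The *greedy policy* of an agent $\theta$ plays $a_t\sim\pi_t(\cdot\mid\hat w_{V^\theta_t}(z_t))$.

**Theorem 5.1 (Latent MDP quality).** *Let $\delta=\sqrt{\ln|\Pi|/(2K)}$. In every POMDP, every $\bar\pi\in\Pi$ satisfies*
$$|J(\bar\pi)-\bar J(\bar\pi)|\le\delta/(1-\gamma)^2.$$
*If $\hat\pi$ maximizes $\bar J$ over $\Pi$, then for every $m$-bit agent $\theta$ whose greedy policy is in $\Pi$,*
$$J(\hat\pi)\ge J(\theta)-\frac{2\delta+\sqrt{m/K}}{(1-\gamma)^2}.$$

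Every POMDP thus has a fully observable model that is accurate for $\Pi$. Its list length is linear in $m+\ln|\Pi|$, whatever the complexity of the beliefs. The proof is in Appendix D.

**Finite data.** The conditional laws above may be hard to learn. For prediction, it is enough to pass one-step tests. Let $|\mathcal S|\le2^n$, let $\Omega$ be arbitrary, and take an agent's answer to be its final memory.

Fix a finite class $\mathcal G$ of deterministic cells and a finite class $\mathcal F$ of functions $\mathcal S\times\mathcal W\to[0,1]$. An agent and a payoff $f$ are *covered* if the agent's cells lie in $\mathcal G$ and its critics $V_1,\dots,V_T$ lie in $\mathcal F$. Here $V_t(s,w)$ is the expected value of $f(s_T,w_T)$ from $(s,w)$ at time $t$.

**Theorem 5.2 (Finite data).** *For $\epsilon,\zeta\in(0,1)$, there is an algorithm that fits the updates in increasing order of time, stores $O(mT^2/\epsilon^2)$ states, and uses*
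$$O\Big(\frac{nT^5}{\epsilon^4}\log\frac{2nT|\mathcal F||\mathcal G|}{\epsilon\zeta}\Big)$$
*logged trajectories. It fits update $t$ from samples of $(z_{t-1},o_t,s_t)$ alone. With probability at least $1-\zeta$, every covered agent and payoff satisfy*
$$\mathbb E f(s_T,\hat w_f(z_T))\ge\mathbb E f(s_T,w_T)-\epsilon.$$

The proof is in Appendix E.

## 6 Conclusion

With states available during training, a memory can be learned without BPTT in any POMDP, including those whose beliefs are too large to represent. Samples from successive state predictors suffice to imitate every small recurrent agent. For prediction, the additional memory is unavoidable, and our constructions attain the optimum up to a constant factor.

**Future work.** Theorem 4.2 fixes the accuracy at $1/10$, and the optimal dependence on the accuracy remains open. We also do not know whether Theorems 5.1 and 5.2 can attain the horizon dependence of Theorem 3.1.

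# Appendix

## A Warm Up: Samples Replace Short Messages

**Lemma A.1 (Simulation).** *Let $x,u$ be random variables, and let $c$ and $v\in\mathcal W$ be functions of $u$. Let $q$ be a kernel, and put $\eta=\mathbb E\,\mathsf H^2(\mathbb P(x\in\cdot\mid u),q(\cdot\mid u))$. Given $(x,u)$, draw $x^1,\dots,x^r$ independently from $q(\cdot\mid u)$, where $r\ge0$. Then some randomized function $v'$ of $(c,x^{1:r})$ satisfies*
$$\mathsf H\big(\mathrm{Law}(x,c,v),\mathrm{Law}(x,c,v')\big)\le\sqrt{\frac{m\ln2}{r+1}}+2\sqrt\eta.$$

*Proof.* Draw one further sample $x'=x^{r+1}$. The chain rule gives
$$\sum_{\kappa=0}^rI(v;x^{\kappa+1}\mid c,x^{1:\kappa})=I(v;x^{1:r+1}\mid c)\le m\ln2.$$
The samples are exchangeable given $u$. Hence some $\kappa\le r$ satisfies $I(v;x'\mid c,x^{1:\kappa})\le m\ln2/(r+1)$.

Draw $v'$ from the conditional law of $v$ given $(c,x^{1:\kappa})$, using fresh randomness. The last mutual information is exactly the relative entropy of $\mathrm{Law}(x',c,x^{1:\kappa},v)$ with respect to $\mathrm{Law}(x',c,x^{1:\kappa},v')$. Therefore
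$$\mathsf H^2\big(\mathrm{Law}(x',c,v),\mathrm{Law}(x',c,v')\big)\le m\ln2/(r+1).$$

Given $u$, the pair $(v,v')$ is independent of $(x,x')$. Thus $\mathsf H^2(\mathrm{Law}(x,u,v,v'),\mathrm{Law}(x',u,v,v'))=\eta$. Replacing $x'$ by $x$ in each of the two laws in the last display costs at most $\sqrt\eta$, and the triangle inequality concludes. ∎

**Lemma A.2 (Selection).** *Let $f:\mathcal S\times\mathcal W\to[0,1]$, and let $z$ consist of $\kappa\ge K$ independent samples from $q$. Write $F(w)=\mathbb E_{s\sim q}f(s,w)$. Then $\mathbb E F(\hat w_f(z))\ge\max_wF(w)-\sqrt{m/K}$.*

*Proof.* This is the one-stage argument of Poupart et al. (2001), in expectation. Let $\hat F$ be the empirical version of $F$. Then $\mathbb E\hat F(\hat w_f(z))=\mathbb E\max_w\hat F(w)\ge\max_wF(w)$. Hoeffding's lemma and the sub-Gaussian maximal inequality give $\mathbb E\max_w(F(w)-\hat F(w))\le\sqrt{m\ln2/(2K)}$. Subtracting proves the claim. ∎

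## B Proof of Theorem 3.1: Imitation Quality

We attach to each summary a simulated memory of $\theta$. We first bound how local simulation errors accumulate, and then construct the policy.

### B.1 Accumulation of Errors

In this subsection, leaves may have arbitrary lengths and summaries may be formed in any way. We require three properties.

1. **Labels.** Each block has a label $v_B\in\mathcal W$ that is a function of $(c_B,y_B)$. At a leaf boundary $i$, let $\tilde w_i$ be the label of the top summary after all merges, with $\tilde w_0=w_0$. For $B=[i,j]$, the variable $\tilde w_i$ is then a function of $c_B$.
2. **Targets.** Each block $B=[i,j]$ has a target $\hat v_B\in\mathcal W$. For a non-leaf, $\hat v_B=v_{B^+}$. For a leaf, the law of $(s_j,\hat v_B)$ given $(s_i,c_B)$ is that of $(s_j,w_j)$ when $\theta$ starts from $(s_i,\tilde w_i)$ at time $i$.
3. **Markov property.** Given $(s_i,c_B)$, everything generated during $B$, up to and including $y_B$, is independent of the earlier interaction.

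Define the local error
$$h_B=\mathsf H\big(\mathrm{Law}(x_B,c_B,\hat v_B),\mathrm{Law}(x_B,c_B,v_B)\big).$$

**Lemma B.1.** *Let $t$ be a leaf boundary, and let*
$$h=\sum_{\ell\ge0}\Big(\sum_{B\subseteq[0,t]\text{ of level }\ell}h_B^2\Big)^{1/2}.$$
*Then $d_{TV}(\mathrm{Law}(s_t,\tilde w_t),\mathrm{Law}^\theta(s_t,w_t))\le3h$.*

*Proof.* We may assume $h\le1/3$. Fix $f:\mathcal S\times\mathcal W\to[-\frac12,\frac12]$. Let $V_i(s,w)$ be the expectation of $f(s_t,w_t)$ when $\theta$ starts from $(s,w)$ at time $i$. For $B=[i,j]\subseteq[0,t]$, set
$$U_i=V_i(s_i,\tilde w_i),\qquad Y_B=V_j(s_j,v_B),\qquad\hat Y_B=V_j(s_j,\hat v_B),$$
$$\sigma_B^2=\mathbb E(Y_B-U_i)^2,\qquad\alpha_B=h_B(2\sigma_B+h_B),\qquad\alpha=\sum_{B\subseteq[0,t]}\alpha_B.$$

**Part 1: One block.** We claim that
$$\mathbb E\big|\mathbb E[\hat Y_B-Y_B\mid s_i,c_B]\big|\le\alpha_B,\qquad\big|\mathbb E\hat Y_B^2-\mathbb EY_B^2\big|\le\alpha_B.\tag{2}$$
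Apply (1) to the two laws defining $h_B$, with $Q=\mathrm{Law}(x_B,c_B,v_B)$. For the first inequality, take $F=\psi(s_i,c_B)\,(V_j(s_j,w)-U_i)$, where $\psi$ is the sign of the conditional expectation. For the second, take $F=V_j(s_j,w)^2-U_i^2$.

Both are functions of $(x_B,c_B,w)$. Both satisfy $|F|\le|V_j(s_j,w)-U_i|\le1$, so $\|F\|_{L^2(Q)}\le\sigma_B$. This proves (2).

**Part 2: Drift.** We show by induction on the level that
$$\mathbb E\big|\mathbb E[Y_B-U_i\mid s_i,c_B]\big|\le\sum_{A\subseteq B}\alpha_A,\tag{3}$$
where $A$ ranges over blocks. For a leaf, $\mathbb E[\hat Y_B\mid s_i,c_B]=U_i$, so (3) follows from (2).

Otherwise, let $i'$ be the boundary between the halves of $B$. A first half is not merged at the time it ends, so $U_{i'}=Y_{B^-}$. Also $\hat Y_B=Y_{B^+}$. Hence
$$Y_B-U_i=(Y_B-\hat Y_B)+(Y_{B^+}-U_{i'})+(Y_{B^-}-U_i).$$
The first term is controlled by (2). The last is controlled by induction, since $c_{B^-}=c_B$. For the middle term, the Markov property gives
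$$\mathbb E[Y_{B^+}-U_{i'}\mid s_i,c_B]=\mathbb E\big[\mathbb E[Y_{B^+}-U_{i'}\mid s_{i'},c_{B^+}]\ \big|\ s_i,c_B\big],$$
and we apply Jensen's inequality and induction.

**Part 3: Variance of one level.** Since $|2U_i|\le1$, inequality (3) gives
$$\sigma_B^2=\mathbb EY_B^2-\mathbb EU_i^2-2\,\mathbb E[U_i(Y_B-U_i)]\le\mathbb EY_B^2-\mathbb EU_i^2+\sum_{A\subseteq B}\alpha_A.$$
The remaining merges at time $j$ turn $Y_B$ into $U_j$. Applying the second inequality of (2) to each of them,
$$\mathbb EY_B^2\le\mathbb EU_j^2+\sum_{A\supsetneq B\text{ ending at }j}\alpha_A.$$
Now sum over the blocks of level $\ell$ in $[0,t]$. They are consecutive, so the differences $\mathbb EU_j^2-\mathbb EU_i^2$ telescope to at most $1/4$. Each $\alpha_A$ appears at most once. Thus
$$\sum_{B\subseteq[0,t]\text{ of level }\ell}\sigma_B^2\le\tfrac14+\alpha.$$

**Part 4: Conclusion.** Cauchy–Schwarz within each level gives $\alpha\le h\sqrt{1+4\alpha}+h^2$. If $\alpha>3h$, dividing by $\alpha$ would give
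$$1\le\sqrt{\tfrac19+\tfrac{4h}3}+\tfrac h3\le\tfrac{\sqrt5}3+\tfrac19<1.$$
Hence $\alpha\le3h$.

The blocks on the stack at time $t$ partition $[0,t]$, and each of them has $Y_B=U_j$. Summing (3) over these blocks yields $|\mathbb EU_t-\mathbb EU_0|\le\alpha$. Finally, $\mathbb EU_t=\mathbb Ef(s_t,\tilde w_t)$ and $\mathbb EU_0=\mathbb E^\theta f(s_t,w_t)$. Taking the supremum over $f$ proves the lemma. ∎

### B.2 The Reactive Policy

We define the policy, the predictors and the labels in chronological order. Each uses only objects already defined.

**Leaves.** On a leaf $B=[i,j]$, let $\lambda_i$ be the point mass at $\tilde w_i$. For $i\le t<j$, play $a_t\sim\sum_w\lambda_t(w)\pi_t(\cdot\mid w)$, and set
$$\lambda_{t+1}(w')\propto\sum_w\lambda_t(w)\,\pi_t(a_t\mid w)\,g_{t+1}(w'\mid w,a_t,o_{t+1}).$$
Here $\pi_t(a\mid w)$ is a density with respect to $\sum_w\pi_t(\cdot\mid w)$. The policy is reactive, because $\lambda_t$ is a function of the stack and the buffer.

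Suppose that $\theta$ starts from $(s_i,\tilde w_i)$. The environment's kernel does not involve $w_t$. By induction, $\lambda_t$ is therefore the law of $w_t$ given all states, actions and observations from time $i$ to time $t$. It follows that our policy reproduces the trajectory law of $\theta$ on the leaf.

Use the seed of $y_B$ to draw $v_B\sim\lambda_j$, and set $\hat v_B=v_B$. Property 2 holds, and $h_B=0$.

**Merges.** For a block $B$ of level $\ell\ge1$, the forward rule supplies $q_B$. Apply Lemma A.1 to $(x,u,c,v)=(x_B,u_B,c_B,v_{B^+})$. Let $v_B$ be the resulting $v'$, with its randomness taken from the seed of $y_B$. Since $K_\ell+1>K2^{-\ell/2}$,
$$h_B\le\sqrt{2^{\ell/2}m\ln2/K}+2\sqrt{\eta_B}.$$
Property 1 holds by construction. Property 3 holds because actions and updates use only the current memory, new observations and fresh randomness.

**Summation.** Suppose that $N$ leaves are complete at time $t$. There are at most $N2^{-\ell}$ complete blocks of level $\ell$. By Minkowski's inequality, the levels $\ell\ge1$ contribute at most
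$$\sqrt{\frac{mN\ln2}K}\sum_{\ell\ge1}2^{-\ell/4}+2\sum_{\ell\ge1}\Big(\sum_{B\subseteq[0,t]\text{ of level }\ell}\eta_B\Big)^{1/2}\tag{4}$$
to $h$. We have $3\sqrt{\ln2}\sum_{\ell\ge1}2^{-\ell/4}<14$ and $N\le t/L$.

Apply Lemma B.1 at the last leaf boundary $i\le t$. The pair $(s_t,a_t)$ is obtained by the same kernel from $(s_i,\tilde w_i)$ under $\bar\pi$ and from $(s_i,w_i)$ under $\theta$. This proves the first bound of the theorem.

The second follows from $6\sum_{\ell\ge1}2^{-\ell/2}<15$ and $\sum_t\gamma^t\sqrt t\le(1-\gamma)^{-3/2}$. ∎

## C Proof of Theorem 4.2: Memory Cost

### C.1 Preliminaries

**Lemma C.1 (Index).** *Let $X$ be uniform on $\{0,1\}^D$, and let $Z$ take at most $2^M$ values, where $M\le D/8$. Put $\beta(e)=\mathbb E[(-1)^{X[e]}\mid Z]$. Then $\frac1D\sum_e\mathbb E|\beta(e)|\le\frac12$. In particular, a uniformly chosen bit of $X$ can be guessed from $Z$ and its position with probability at most $3/4$.*

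*Proof.* By Pinsker's inequality and the independence of the bits,
$$\tfrac12\sum_e\mathbb E\beta(e)^2\le\sum_eI(X[e];Z)\le I(X;Z)\le M\ln2.$$
Cauchy–Schwarz bounds the average by $\sqrt{(\ln2)/4}<1/2$. ∎

This also justifies the example in the introduction. Given an approximate belief, guess $X[e]$ as the likelier of $(e,0)$ and $(e,1)$. Each wrong guess contributes at least $1/(2D)$ to the total variation error. An expected error below $1/8$ would therefore give a success probability above $3/4$.

### C.2 Upper Bounds

Storing all observations takes $dT$ bits, with or without logged states.

For the other two bounds, we use a stack without seeds, together with exact predictors. These predictors depend only on the law of the past. For the analysis, we attach independent seeds to the summaries. There are no actions to influence, so the seeds are independent of everything else and the predictors remain exact. The readout can draw the seeds that it needs at time $T$.

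**The bound $O(\sqrt{mndT})$.** Suppose that this term attains the minimum. Then $d\le mnT$ and $n\le\sqrt{mndT}$. Take
$$L=\big\lceil\sqrt{mnT/d}\,\big\rceil,\qquad K=\lceil140^2mT/L\rceil.$$
Regard the answer as the action at time $T$. Theorem 3.1 gives a readout that loses at most $1/10$ against the best $m$-bit agent. The memory has at most $2Ld+5Kn=O(\sqrt{mndT})$ bits.

**The bound $O(mnT/k)$.** Use $N=\lceil T/k\rceil$ leaves of length $k$, the last possibly shorter. Set $\delta=1/(3600N)$ and $K=280^2mN$. We replace the buffer by a list of small machines.

A *machine* for the leaf $B=[i,j]$ has an $m$-bit memory. It is initialized by a function of the seed-free stack, and reads $o_{i+1:j}$ through arbitrary cells with its own coins. Its output is its final memory.

Start from the empty list. While some machine has an output $v$ with
$$I(x_B;v\mid c_B,\text{outputs of the listed machines})>\delta,$$
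add it to the list. Each addition lowers the conditional entropy of $x_B$ by more than $\delta$. The list therefore ends with at most $2n/\delta$ machines. The agent runs them during $B$ and pushes their outputs as $y_B$.

The list depends only on the law up to time $j\le i+k$, and it is first used by the cell $g_{i+1}$. This is therefore a window-$k$ trainer.

Fix an $m$-bit agent $\theta$. Let $\hat v_B$ be its final memory when it is run on the leaf from $\tilde w_i$ with fresh coins. For every fixed value of the seeds in $c_B$, this is a machine, so its conditional mutual information with $x_B$ is at most $\delta$.

Use the new seed to draw $v_B$ from the law of $\hat v_B$ given $c_B$ and the listed outputs. As in Lemma A.1, $h_B^2\le\delta$. Label the other blocks as in Appendix B.2. Lemma B.1 and (4) give
$$d_{TV}\big(\mathrm{Law}(s_T,\tilde w_T),\mathrm{Law}^\theta(s_T,w_T)\big)\le3\sqrt{N\delta}+14\sqrt{mN/K}=\tfrac1{10}.$$
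We then apply the readout of $\theta$ to $\tilde w_T$. The memory has at most $4mn/\delta+5Kn=O(mnT/k)$ bits.

### C.3 Lower Bound

**The tasks.** Choose positive integers $\mu,p,N$ such that
$$\mu\le m-1,\qquad p\le n/2,\qquad N\le T/(4k),\qquad\mu pN^2\le dT/4.\tag{5}$$
Consider binary matrices with $p$ columns and $\mu$ groups of $N$ rows. They have $D=\mu pN$ entries. A task is specified by $\Gamma=(\Gamma_1,\dots,\Gamma_N)$, where $\Gamma_r$ marks one entry in each group. The task has $N$ rounds, and round $r$ has three phases.

1. **Display** ($\lceil D/d\rceil$ steps). The state draws a uniform row index $\rho_r$ and $p$ uniform bits, and keeps them for the round. The observations spell out a matrix $X_r$. Its row $\rho_r$ consists of these bits, and its other entries are fresh uniform bits.
2. **Wait** ($k-1$ steps). The observations are constant.
3. **Query** ($\lceil\mu/d\rceil$ steps). The round is a *hit* if row $\rho_r$ contains an entry $e_r$ marked by $\Gamma_r$. On a hit, $X_r[e_r]$ is added modulo $2$ to a parity bit in the state, initially $0$. The observations spell out a vector in $\{0,1\}^\mu$. It is the indicator of the group of $\rho_r$ on a hit, and zero otherwise.

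A round lasts at most $2D/d+2k$ steps, so by (5) all rounds fit into $T$ steps. Any remaining observations are constant. The payoff is $1$ if the answer equals the parity bit, and $0$ otherwise.

The state consists of a clock, a row index, a row and the parity. It takes at most $2(T+1)mT\cdot2^{n/2}\le2^n$ values, by the hypothesis on $n$.

An agent with $\mu+1\le m$ bits has payoff $1$. It stores the marked entries during each display, and updates its own parity during the query.

**No trainer with $M\le D/8$ is competitive.** Fix the trainer's randomness and draw $\Gamma$ uniformly. The law of the task up to the end of the wait in round $r$ depends only on $\Gamma_{1:r-1}$. By Definition 4.1, the cells used in the display of round $r$ therefore depend only on $\Gamma_{1:r-1}$. The other cells of that round depend only on $\Gamma_{1:r}$.

Let $Z_r$ and $Z'_r$ be the agent's memory at the end of the display and at the end of the round. Let $\mathcal E_r$ be the $\sigma$-field generated by $(\Gamma_{1:r},\rho_{1:r},Z_{1:r},Z'_{1:r})$. Let $\chi_r\in\{\pm1\}$ encode the parity after round $r$.

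The matrix $X_r$ is uniform and independent of $\rho_r$. Hence, given $\mathcal E_{r-1}$, the three objects $\chi_{r-1}$, $(X_r,Z_r)$ and $(\rho_r,\Gamma_r)$ are independent. Moreover, $Z'_r$ is a function of $(Z_r,\rho_r,\Gamma_{1:r})$ and fresh coins. Writing $\beta_r(e)=\mathbb E[(-1)^{X_r[e]}\mid\mathcal E_{r-1},Z_r]$, we obtain
$$\mathbb E[\chi_r\mid\mathcal E_r]=\mathbb E[\chi_{r-1}\mid\mathcal E_{r-1}]\cdot\begin{cases}\beta_r(e_r)&\text{on a hit,}\\1&\text{otherwise.}\end{cases}$$

A hit has probability $1/N$, and given a hit, $e_r$ is uniform among the $D$ entries. Applying Lemma C.1 conditionally on $\mathcal E_{r-1}$ and iterating,
$$\mathbb E\big|\mathbb E[\chi_N\mid\mathcal E_N]\big|\le\Big(1-\frac1{2N}\Big)^N\le e^{-1/2}.$$

The answer is a randomized function of $(Z'_N,\Gamma)$. Its success probability is thus at most $(1+e^{-1/2})/2<0.81$. Averaging over the trainer's randomness preserves this bound, so some task $\Gamma$ violates competitiveness.

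**Choice of parameters.** Let $\mu_0=m-1$ and $p_0=\lfloor n/2\rfloor$, so that $\mu_0p_0\ge mn/6$.

If $\mu_0p_0\le dT/4$, take $\mu=\mu_0$, $p=p_0$ and
$$N=\Big\lfloor\min\big\{T/(4k),\ \sqrt{dT/(4\mu p)}\big\}\Big\rfloor\ge1.$$
Then $D\ge\min\{\mu pT/(8k),\ \sqrt{\mu pdT}/4\}$.

Otherwise, take $N=1$. Move from $(1,1)$ to $(\mu_0,p_0)$ by increasing one coordinate by $1$ at a time. The product at most doubles at each move, so some pair satisfies $dT/8\le\mu p\le dT/4$.

In both cases (5) holds, and $D=\Omega(\min\{dT,\sqrt{mndT},mnT/k\})$.

### C.4 Without Logged States

Let the state consist of a clock and a hidden uniform bit, which is the correct answer. One of the first $D=d\lfloor T/2\rfloor$ observation bits copies the hidden bit, and all others are fresh uniform bits. A one-bit agent has payoff $1$.

The law of the observations does not depend on the copied position. Neither do the cells up to time $\lfloor T/2\rfloor\le T-k$. Later observations are independent of the past. If the position is uniform and $M\le D/8$, Lemma C.1 bounds the average payoff by $3/4$. Hence $M=\Omega(dT)$, which completes the proof of Theorem 4.2. ∎

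## D Proof of Theorem 5.1: Latent MDP Quality

**Part 1: One decoder fits all policies.** Fix $t$ and $\bar\pi\in\Pi$, and run the latent MDP. Let $Q^{\bar\pi}$ be the joint law of $2K$ conditionally independent samples from $\tau(b_t(z_t),a_t,o_{t+1})$. Let $Q$ be the average of these laws over $\Pi$. Since $Q\ge Q^{\bar\pi}/|\Pi|$, we have $D_{\rm KL}(Q^{\bar\pi}\|Q)\le\ln|\Pi|$.

Given $(z_t,a_t,o_{t+1})$, the state $s'$ is one more independent sample from the same posterior. When $z_{t+1}$ has length $\kappa$, the law of $s'$ given $z_{t+1}$ is therefore the law under $Q^{\bar\pi}$ of sample $\kappa+1$ given the first $\kappa$. The decoder $b_{t+1}$ is the corresponding law under $Q$.

Averaging the terms $\kappa=K,\dots,2K-1$ of the chain rule for $D_{\rm KL}(Q^{\bar\pi}\|Q)$ gives
$$\mathbb E\,D_{\rm KL}\big(\mathrm{Law}(s'\mid z_{t+1})\,\big\|\,b_{t+1}(z_{t+1})\big)\le\frac{\ln|\Pi|}K.$$
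By Pinsker's inequality,
$$d_{TV}\big(\mathrm{Law}(s',z_{t+1}),\mathrm{Law}(\bar s_{t+1},z_{t+1})\big)\le\delta.\tag{6}$$

**Part 2: Comparison with the environment.** The kernel taking $(\bar s_t,z_t)$ to $(s',z_{t+1})$ is the one taking $(s_t,z_t)$ to $(s_{t+1},z_{t+1})$ in the POMDP. By (6) and induction, the latent and real laws at time $t$ are within $t\delta$ in total variation. Since $\sum_tt\gamma^t\le(1-\gamma)^{-2}$, the first claim follows.

**Part 3: The greedy policy.** Run the greedy policy $\bar\pi_\theta$ in the latent MDP. Write $\hat w_t=\hat w_{V_t^\theta}(z_t)$ and $G_t=\mathbb EV_t^\theta(\bar s_t,\hat w_t)$, so that $G_0=J(\theta)$. Draw $w'\sim g_{t+1}(\cdot\mid\hat w_t,a_t,o_{t+1})$. Bellman's equation gives
$$G_t=\mathbb E\mathcal R(\bar s_t,a_t)+\gamma\,\mathbb EV^\theta_{t+1}(s',w').$$
Given $(z_t,a_t,o_{t+1})$, the variables $s'$, $w'$ and $z_{t+1}$ are independent. Applying Lemma A.2 to $(1-\gamma)V^\theta_{t+1}$, and then (6),
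$$\mathbb EV^\theta_{t+1}(s',w')\le\mathbb EV^\theta_{t+1}(s',\hat w_{t+1})+\frac{\sqrt{m/K}}{1-\gamma}\le G_{t+1}+\frac{\sqrt{m/K}+\delta}{1-\gamma}.$$
Iterating gives $J(\theta)\le\bar J(\bar\pi_\theta)+(\sqrt{m/K}+\delta)/(1-\gamma)^2$. The second claim follows from $\bar J(\bar\pi_\theta)\le\bar J(\hat\pi)$ and the first claim applied to $\hat\pi$. ∎

## E Proof of Theorem 5.2: Finite Data

Put $\delta=\epsilon/(4T)$ and $K=\lceil m/\delta^2\rceil$.

**Algorithm.** Suppose that the updates before time $t$ are fixed. We build a randomized procedure with input $(z_{t-1},o_t)$. Let $q_1$ be uniform on $\mathcal S$. In round $r=1,2,\dots$, do the following.

1. Let $z^r$ consist of $K$ independent samples from $q_r$. For each triple $(f',g,f)\in\mathcal F\times\mathcal G\times\mathcal F$, define the random function
$$\phi(s)=f\big(s,g(\hat w_{f'}(z_{t-1}),o_t)\big)-f\big(s,\hat w_f(z^r)\big)\in[-1,1].$$
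2. Run the procedure built so far on fresh logged trajectories, and estimate $\mathbb E\phi(s_t)$ to within $\delta$ for every triple.
3. If all estimates are at most $3\delta$, stop and define $z_t=z^r$.
4. Otherwise, record a triple whose estimate exceeds $3\delta$, and set $q_{r+1}(s)\propto q_r(s)e^{\delta\phi(s)}$.

The learned update is the list of recorded triples. At deployment, it replays the sampling in Step 1 and the reweighting in Step 4. Neither uses the true state.

**Termination.** Assume that all estimates are accurate. A recorded triple has $\mathbb E\phi(s_t)>2\delta$. Lemma A.2, applied conditionally on $(z_{t-1},o_t,z^{1:r-1})$, gives $\mathbb E\,\mathbb E_{s\sim q_r}\phi(s)\le\delta$. Hoeffding's lemma gives
$$\ln\mathbb E_{s\sim q_r}e^{\delta\phi(s)}\le\delta\,\mathbb E_{s\sim q_r}\phi(s)+\delta^2/2.$$
Consequently,
$$\mathbb E\ln q_{r+1}(s_t)-\mathbb E\ln q_r(s_t)\ge2\delta^2-\delta^2-\delta^2/2=\delta^2/2.$$
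The quantity $\mathbb E\ln q_r(s_t)$ starts at no less than $-n\ln2$ and is never positive. Each time step therefore takes at most $1+2n/\delta^2$ rounds.

**Sample size.** Cap each time step at that number of rounds. By Hoeffding's inequality and a union bound,
$$O\big(\delta^{-2}\log(2nT|\mathcal F||\mathcal G|/(\epsilon\zeta))\big)$$
trajectories per round make all estimates accurate with probability at least $1-\zeta$. Multiplying by the $O(nT/\delta^2)$ rounds gives the stated total.

**Guarantee.** When the algorithm stops at time $t$, every triple has $\mathbb E\phi(s_t)\le4\delta$. Fix a covered agent and payoff, and write $\hat w_t=\hat w_{V_t}(z_t)$ and $\hat w_0=w_0$. Use the triple $(V_{t-1},g_t,V_t)$, whose first component is irrelevant when $t=1$. By the Markov property,
$$\mathbb EV_{t-1}(s_{t-1},\hat w_{t-1})=\mathbb EV_t\big(s_t,g_t(\hat w_{t-1},o_t)\big)\le\mathbb EV_t(s_t,\hat w_t)+4\delta.$$
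Sum over $t=1,\dots,T$. Since $\mathbb EV_0(s_0,w_0)=\mathbb Ef(s_T,w_T)$, $V_T=f$ and $4\delta T=\epsilon$, the theorem follows. ∎
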